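\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\sto}{\mathrel{\ast\mkern-6mu\rightarrow}}
\newcommand{\ots}{\mathrel{\leftarrow\mkern-6mu\ast}}

\begin{document}

\title[]{The Henson--Lal--Pusey Conjecture for Bow-Free Graphs and for
Sparse or Uniquely Oriented Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{HLP2014} conjectured that if a Bayesian network with latent variables
imposes no constraint other than conditional independencies, then four local
operations suffice to eliminate its latent variables. The published evidence
consists of enumerations of small graphs. We prove the conjecture for every
graph that avoids a configuration of five nodes, which we call a knot. There is
no bound on the size of the graph or on the number of children of a latent
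variable. The result covers all bow-free graphs and, thus, all ancestral ones.
It also covers every graph whose independencies are those of a Bayesian network
that has at most three parents per node or is alone in its Markov equivalence
class. The proof yields a polynomial-time algorithm that, for these graphs,
either returns an equivalent network without latent variables or correctly
reports that the model has inequality constraints. We do not settle the
conjecture for arbitrary graphs.
\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the notation and states the known results that we use. A
graph $G$ is a directed and acyclic graph whose nodes are divided into a set
$V$ of observed nodes and a set of latent nodes. We reserve the term DAG for
graphs without latent nodes. Two nodes of a DAG are adjacent if an edge joins
them. A v-structure is a triple $t \rightarrow w \leftarrow v$ with $t$ and $v$
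non-adjacent.

Each observed node $v$ carries a random variable $X_v$ with finitely many
values. The model $M(G)$ consists of the marginals over $V$ of the
distributions that factorize according to $G$, for all the choices of finite
state spaces. Larger state spaces for the latent nodes give nothing more
\citep{Rosset2018}. Two graphs over $V$ are equivalent, written $G \equiv H$,
if $M(G)=M(H)$. A graph is saturated if its model contains every distribution.

A route is a walk that may traverse edges in either direction. It is active
given a set $C$ if its colliders are in $C$ and its other interior nodes are
not. Two nodes are separated given $C$ if no route between them is active given
$C$. The separations among observed nodes are exactly the independencies that
hold throughout $M(G)$ \citep{Meek1995}. Hence, equivalent graphs have the same
separations. Two DAGs are equivalent if and only if they have the same
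adjacencies and v-structures \citep{VermaPearl1990}. An edge of a DAG is
reversible if some equivalent DAG contains it with the opposite direction.

A graph is algebraic if $M(G)$ contains every distribution that satisfies the
independencies corresponding to its separations among observed nodes. A graph
is algebraic if and only if it is equivalent to some DAG, and otherwise its
model has non-trivial inequality constraints (\citealp[Theorem 1.1]{Evans2023};
\citealp[Theorem 15]{Khanna2024}).

The operations of \citet{HLP2014}, or HLP operations, are the following.
\begin{itemize}
\item[(O1)] Remove an edge.
\item[(O2)] Remove an isolated latent node.
\item[(O3)] Add $u \rightarrow v$ if there is a directed path from $u$ to $v$
whose interior nodes are all latent.
\item[(O4)] Add $u \rightarrow v$ if $u$ has a latent parent and every parent
of $u$ is a parent of $v$.
\end{itemize}
If these operations transform $G$ into $H$, then $M(H) \subseteq M(G)$
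\citep{HLP2014}. We say that $G$ satisfies the HLP criterion if they transform
$G$ into a DAG with the same separations among observed nodes. Such a graph is
algebraic.

By means of (O3) and (O1), we can add an edge from every node to each observed
node that it reaches through latent nodes only, and then remove all the edges
into latent nodes. This does not change the model \citep{Evans2016}. We
therefore assume from now on that latent nodes have no parents. Moreover, the
words node, edge, parent and child refer to observed nodes and to edges between
them, unless we say otherwise.

A set of nodes is a face of $G$ if it has at most one element or all its
elements are children of a single latent node. We write $u \leftrightarrow v$
if $u \neq v$ and $\{u,v\}$ is a face, and $u \sto v$ if $u \rightarrow v$ or
$u \leftrightarrow v$. Two nodes are adjacent in $G$ if $u \sto v$ or
$v \sto u$. A clique is a set of pairwise adjacent nodes. An edge
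$u \rightarrow v$ is a bow if also $u \leftrightarrow v$. A source is a node
without parents, and a sink is a node without children. For $S \subseteq V$,
the graph $G[S]$ results from deleting the nodes in $V \setminus S$. For
$u \in S$, we denote by $N_S(u)$ the set of nodes of $S$ that are not children
of $u$ in $G$. Note that $u \in N_S(u)$. We call $u$ a leader of $S$ if
$N_S(u)$ is a face.

Finally, we use the functional form of the model. Attach a random variable,
called a seed, to each latent node and to each observed node. The seed of a
latent node is seen by its children, and the seed of an observed node is seen
by that node alone. So, the nodes that see a seed form a face. A distribution
is in $M(G)$ if and only if it can be generated from independent seeds with
finitely many values, with each $X_v$ a function of the values of the parents
of $v$ and of the seeds that $v$ sees. We discard seed values of probability
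zero. Then, every combination of seed values produces an outcome in the support
of the distribution.

\section{The HLP Conjecture for Graphs without Knots}

The HLP conjecture asserts that every algebraic graph satisfies the HLP
criterion (\citealp{HLP2014}; \citealp[Conjectures 14 and 16]{Khanna2024}). It
bears on structure learning, because it would tell which networks with latent
variables cannot be distinguished from a Bayesian network by any amount of
observational data. \citet{HLP2014} and \citet{Pienaar2017} verified it for
graphs with at most six nodes, latent ones included. \citet{Khanna2024}
verified it by computer for four observed nodes, except for three graphs that
they left undecided. \citet{Ansanelli2025} studied the equivalence classes of
graphs with three and four observed nodes.

We show that any counterexample, whatever its size, contains the following
configuration. A \emph{knot} is a clique of five nodes that includes four
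distinct nodes $a$, $b$, $x$ and $y$ such that
\begin{itemize}
\item $a \rightarrow b$ and $x \rightarrow y$ are in $G$, and at least one of
them is a bow, and
\item neither $x$ nor $y$ is a child of $a$, and neither $a$ nor $b$ is a child
of $x$.
\end{itemize}
We call $a$ and $x$ the tails of the knot. We also show that only those knots
matter whose tails are joined by a reversible edge in the equivalent DAG.

Our proof produces the sequence of operations from an ordering of the nodes.
For $u \in R \subseteq V$, let $F(u,R)$ consist of $u$ and of the nodes of $R$
that are adjacent to $u$ but are not children of $u$ in $G$. We call $u$
eligible in $R$ if
\begin{itemize}
\item[(A1)] $F(u,R)$ is a face, and
\item[(A2)] every node of $V \setminus R$ that is adjacent to $u$ is adjacent
to all the nodes of $F(u,R)$.
\end{itemize}
An ordering $\sigma$ of $V$ is admissible if every node is eligible in the set
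formed by itself and the nodes after it. We denote by $H_{\sigma}$ the DAG that
has the adjacencies of $G$, directed according to $\sigma$. Method G2D in
Figure \ref{fig:method} searches greedily for an admissible ordering. Lemmas
\ref{lem:operations} and \ref{lem:greedy} show that the mere existence of such
an ordering is enough. Lemmas \ref{lem:aligned}--\ref{lem:existence} establish
its existence. We begin with some consequences of equivalence.

\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method G2D($G$)}\\
\\
& /* Returns a DAG that is equivalent to $G$ and reachable from $G$\\
& by HLP operations, or fails */\\
\\
1 & Set $R=V$ and let $\sigma$ be the empty ordering\\
2 & While $R \neq \emptyset$ do\\
3 & \hspace{0.3cm} If no node is eligible in $R$ then fail\\
4 & \hspace{0.3cm} Append any eligible node to $\sigma$ and remove it from $R$\\
5 & For each node $v$ do\\
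6 & \hspace{0.3cm} If the parents of $v$ in $H_{\sigma}$ do not separate $v$ in $G$\\
  & \hspace{0.3cm} from its other predecessors in $\sigma$ then fail\\
7 & Return $H_{\sigma}$\\
\\
\hline
\end{tabular}
\caption{Method G2D.}\label{fig:method}
\end{figure}

\begin{lem}\label{lem:basic}
Let $G$ be equivalent to a DAG $D$.
\begin{itemize}
\item[(i)] $G[S] \equiv D[S]$ for all $S \subseteq V$.
\item[(ii)] $G$ and $D$ have the same adjacencies, and $G[S]$ is saturated for
every clique $S$.
\item[(iii)] Let
$t \sto w_1 \leftrightarrow \cdots \leftrightarrow w_k \ots v$ in $G$, with all
the nodes distinct. If no $w_i$ is a common child of $t$ and $v$ in $D$, then
$t$ and $v$ are adjacent.
\item[(iv)] If $t \rightarrow w \leftarrow v$ is a v-structure of $D$, then
$t \sto w \ots v$ in $G$, and $w$ is a parent of neither $t$ nor $v$ in $G$.
\end{itemize}
\end{lem}

\begin{proof}
A distribution in which the variables outside $S$ are constant belongs to
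$M(G)$ if and only if its marginal over $S$ belongs to $M(G[S])$. The same
holds for $D$, which proves (i). Two nodes $u$ and $v$ are adjacent in $G$ if
and only if they are not separated in $G[\{u,v\}]$, and likewise for $D$. Since
a complete DAG is saturated, (ii) follows from (i).

For (iii), let $C=\{w_1,\ldots,w_k\}$ and $S = C \cup \{t,v\}$. Replacing each
$\leftrightarrow$ with a latent common parent gives a route between $t$ and $v$
in $G[S]$ that is active given $C$. On the other hand, two non-adjacent nodes
of $D[S]$ without a common child are separated by the remaining nodes. So, $t$
and $v$ are adjacent by (i).

For (iv), let $S=\{t,w,v\}$. In $D[S]$, and thus in $G[S]$, the nodes $t$ and
$v$ are separated given $\emptyset$ but not given $\{w\}$. As they are
non-adjacent, the latter requires $t \sto w \ots v$. An edge $w \rightarrow t$
or $w \rightarrow v$ would then contradict the former.
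\end{proof}

\begin{lem}\label{lem:operations}
If $\sigma$ is admissible, then HLP operations transform $G$ into $H_{\sigma}$.
If moreover $G$ is equivalent to a DAG, then $G \equiv H_{\sigma}$.
\end{lem}

\begin{proof}
Adjacencies and the sets $F(u,R)$ refer to the initial graph. First, remove the
edges that go against $\sigma$. Then, process the nodes in the order $\sigma$.
When the turn of $u$ comes, let $R$ consist of $u$ and the nodes after it. We
maintain three invariants: every edge between observed nodes is in
$H_{\sigma}$, all the edges of $H_{\sigma}$ out of $V \setminus R$ are present,
and no edge from a latent node into $R$ has been removed.

If $F(u,R) \neq \{u\}$, then (A1) gives a latent node $\ell$ that is a parent
of all of $F(u,R)$. Remove the edges into $u$ from the other latent nodes. Let
$v \in F(u,R) \setminus \{u\}$. Every observed parent of $u$ is in
$V \setminus R$ and is adjacent to $v$ by (A2). So, it is currently a parent of
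$v$, and so is $\ell$. Therefore, (O4) adds $u \rightarrow v$. After doing this
for all such $v$, or at once if $F(u,R)=\{u\}$, remove the remaining edges from
latent nodes into $u$. The invariants now hold for the next node. At the end,
the latent nodes are isolated, and removing them leaves $H_{\sigma}$.

Assume now that $G \equiv D$ for a DAG $D$. Then,
$M(H_{\sigma}) \subseteq M(D)$, so every separation in $D$ holds in
$H_{\sigma}$. The two DAGs have the same adjacencies by Lemma
\ref{lem:basic}(ii). Let $t$ and $v$ be non-adjacent nodes that are both
adjacent to $w$, and let $C$ separate them in $D$, and thus in $H_{\sigma}$. In
either DAG, $t \rightarrow w \leftarrow v$ is a v-structure if and only if
$w \notin C$. Hence, $H_{\sigma} \equiv D$.
\end{proof}

\begin{lem}\label{lem:greedy}
If Method G2D($G$) returns a DAG, then this DAG is equivalent to $G$, and $G$
satisfies the HLP criterion. If $G$ is equivalent to a DAG and has an
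admissible ordering, then Method G2D($G$) does not fail.
\end{lem}

\begin{proof}
If the method returns $H_{\sigma}$, then HLP operations transform $G$ into
$H_{\sigma}$ by Lemma \ref{lem:operations}, so $M(H_{\sigma}) \subseteq M(G)$.
The separations checked in line 6 imply that every distribution in $M(G)$
factorizes according to $H_{\sigma}$. This proves the first claim.

For the second claim, we show that the nodes chosen so far always form an
initial segment of an admissible ordering $\tau$. This holds at the start.
Assume that it holds when line 4 chooses $u \in R$, and move $u$ in $\tau$ to
the first position among the nodes of $R$. Only the nodes that $u$ overtakes
need checking. Let $v$ be one of them. Its set $F(v,\cdot)$ can only shrink, so
(A1) still holds. Condition (A2) can fail only if $u$ is adjacent to $v$ but
not to some other node $w$ of the new set $F(v,\cdot)$. In that case,
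$u \sto v$ by (A1) for $u$, and $v \leftrightarrow w$ by (A1) for $v$. As
$G \equiv H_{\tau}$ by Lemma \ref{lem:operations}, Lemma \ref{lem:basic}(iii)
implies that $v$ is a child of $u$ in $H_{\tau}$. However, $v$ precedes $u$ in
$\tau$. So, the new ordering is admissible.

Therefore, the method reaches line 5 with an admissible ordering $\sigma$. It
does not fail in line 6, because $G \equiv H_{\sigma}$ by Lemma
\ref{lem:operations}.
\end{proof}

We turn to the existence of an admissible ordering. The next lemma supplies a
convenient DAG to start from. Its proof removes one sink at a time, as in
\citet{DorTarsi1992}.

\begin{lem}\label{lem:aligned}
If $G$ is equivalent to a DAG $D$, then it is equivalent to a DAG that contains
all the edges of $G$ between observed nodes.
\end{lem}

\begin{proof}
We use induction on $|V|$, the case $|V|=1$ being trivial. Among the sinks of
$G$, let $t$ be the last one in a topological ordering of $D$.

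We claim that $D$ has no v-structure $t \rightarrow w \leftarrow z$. Assume
that it has one. Let $B$ consist of the common children of $t$ and $z$ in $D$
and of their descendants in $D$, and let $C = V \setminus (B \cup \{t,z\})$.
The set $V \setminus B$ is closed under taking parents in $D$, and it contains
no common child of $t$ and $z$. So, $C$ separates $t$ and $z$ in $D$, and thus
in $G$. By Lemma \ref{lem:basic}(iv), $t \sto w \ots z$ in $G$. Follow a
directed path of $G$ from $w$ to a sink of $G$. The path starts in $B$. It
leaves $B$ by the choice of $t$, since all the nodes of $B$ are proper
descendants of $t$ in $D$. Let $w'$ be its first node outside $B$. If
$w' \in C$, then the route
\[
t \sto w \rightarrow \cdots \rightarrow w' \leftarrow \cdots \leftarrow w \ots z
\]
is active given $C$. If $w'=t$, then so is
$z \sto w \rightarrow \cdots \rightarrow t$, and the case $w'=z$ is symmetric.
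This contradiction proves the claim.

Since $t$ is a sink of $G$, we have $v \sto t$ for every $v$ adjacent to $t$.
By Lemma \ref{lem:basic}(iii), any two such nodes that are non-adjacent form a
v-structure at $t$ in $D$. Apply the induction hypothesis to
$G[V \setminus \{t\}] \equiv D[V \setminus \{t\}]$, and add $t$ to the
resulting DAG as a child of all the nodes adjacent to it. The DAG obtained
contains the edges of $G$, and it has the adjacencies and v-structures of $D$.
\end{proof}

The following lemma forces the existence of latent nodes with many children.
The nodes of $S$ must commit to a common value without any control over a
selector $m$, which decides which node of $Z$ has to reproduce that value. The
case $Z=\emptyset$ is the known fact that perfectly correlated variables need a
common ancestor \citep{Fritz2012,SteudelAy2015}.

\begin{lem}\label{lem:selector}
Let $G$ be equivalent to a DAG $H$. Let $S$ be a non-empty clique such that $G$
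has no edge between two nodes of $S$. Then, $S$ is a face. Moreover, let
$Z \subseteq V \setminus S$ and $m \in V \setminus (S \cup Z)$ be such that
\begin{itemize}
\item[(a)] $G$ has no edge between $S$ and $Z$, and no edge from $Z$ to $m$,
\item[(b)] there is no $s \in S$ with $m \sto s$ in $G$, and
\item[(c)] in $H$, every node of $Z$ is a child of $m$ and of some node of $S$.
\end{itemize}
Then, $S \cup Z$ is a face.
\end{lem}

\begin{proof}
Recall that if a function on a product set is determined by each of several
sets of coordinates, then it is determined by their intersection. As $G[S]$ is
saturated, it can make all the variables in $S$ equal to the same uniform bit.
Every node of $S$ is a source of $G[S]$. So, the bit is a function of the seeds
that all of them see. There must be such a seed, which proves the first claim.

Let now $Z \neq \emptyset$. By Lemma \ref{lem:basic}(i), we can assume that
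$V = S \cup Z \cup \{m\}$. Let $q$ be the number of seeds, and fix an integer
$k > |Z|^q$. Let $W$ be uniform on $\{1,\ldots,k\}$, and let $X_m$ be uniform
on $Z$ and independent of $W$. Let $X_s=W$ for all $s \in S$. For $v \in Z$,
let $X_v=W$ if $X_m=v$, and $X_v=0$ otherwise. This distribution is in $M(H)$,
because $S$ is a clique and (c) holds. So, $G$ generates it from some seeds.

Let $J$ index the seeds that all the nodes of $S$ see, let $\omega_J$ denote
these seeds, and let $\eta$ denote the others. The nodes of $S$ are sources by
(a) and (b). Hence, $W$ is a function of $\omega_J$. The parents of $m$ are in
$S$ by (a), and $m$ sees no seed in $J$ by (b). Hence, $X_m=g(W,\eta)$ for some
function $g$. As $\eta$ is independent of $\omega_J$, every value of $\omega_J$
that gives $W=i$ satisfies
\[
\Pr(X_m=v \mid \omega_J) = \Pr(g(i,\eta)=v) = \Pr(X_m=v \mid W=i) = 1/|Z|
\]
for all $v \in Z$.

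The parents of $v \in Z$ are in $Z \cup \{m\}$, so they take fixed values on
the event $X_m=v$. Plug these values into the function that computes $X_v$.
This gives a function $h_v$ of the seeds that $v$ sees, and $h_v=W$ whenever
$X_m=v$. Consequently,
\begin{equation}\label{eq:list}
\Pr(h_v=i \mid \omega_J) \geq 1/|Z|
\quad \text{whenever $\omega_J$ gives $W=i$.}
\end{equation}

Assume that $S \cup Z$ is not a face. Then, for each $j \in J$, some $v \in Z$
does not see $\omega_j$. The conditional distribution of $h_v$ given $\omega_J$
does not depend on $\omega_j$. By (\ref{eq:list}), $W$ takes at most $|Z|$
values when $\omega_j$ varies and $\omega_{J \setminus \{j\}}$ is fixed. Let
$\mathrm{Ent}$ denote entropy and $\mathrm{I}$ mutual information, and order
$J$ arbitrarily. The chain rule and the independence of the seeds give
\[
\log k = \sum_{j \in J} \mathrm{I}(W;\omega_j \mid \omega_{<j})
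\leq \sum_{j \in J} \mathrm{Ent}(W \mid \omega_{J \setminus \{j\}})
\leq q \log |Z|,
\]
which contradicts the choice of $k$.
\end{proof}

We also need a fact about saturated graphs with four nodes. Cases 1 and 2 below
argue from the support of a distribution, the approach that \citet{Khanna2024}
carry out by computer. Case 3 needs the probabilities too. Its first step is
the argument behind the instrumental inequality of \citet{Pearl1995}.

\begin{lem}\label{lem:four}
If $|V|=4$ and $G$ is saturated, then $V$ has a leader.
\end{lem}

\begin{proof}
Assume that no set $N_V(u)$ is a face. As $G$ is equivalent to a complete DAG,
each of these sets contains both ends of an edge, by Lemma \ref{lem:selector}.
If $u$ is a source, then it is not an end of that edge. Let $a$ be a source,
let $x \rightarrow y$ be an edge within $N_V(a)$, and let $b$ be the fourth
node.

If $x$ is a source, then the edge within $N_V(x)$ must be $a \rightarrow b$. If
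$x$ is not a source, then its parent is $b$, and
$N_V(b) \subseteq \{a,b,y\}$. As no edge joins $a$ and $y$, the node $b$ is not
a source, and its parent can only be $a$. This leaves three cases. In each of
them, we exhibit a distribution that is not in $M(G)$.

\begin{description}

\item[Case 1] The nodes $a$ and $x$ are sources, and the sets
$N_V(a)=\{a,x,y\}$ and $N_V(x)=\{a,b,x\}$ are not faces. By symmetry, we can
assume that $y$ is not a parent of $b$. Let $(X_a,X_x)$ be uniform on
$\{(0,0),(0,1),(1,0)\}$, and let $X_b=X_x$ and $X_y=X_a$.

Let $\beta$ denote the seeds that both $a$ and $x$ see. Neither $b$ nor $y$
sees any of them. Change $\beta$ and keep the other seeds fixed. If $X_a$ stays
the same, then so does $X_b$, which equals $X_x$. If $X_x$ stays the same, then
so does $X_b$, and hence so does $X_y$, which equals $X_a$. Thus, $X_a$ and
$X_x$ change together or not at all. Since $(1,1)$ never occurs, the event
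$E=\{X_a=X_x=0\}$ does not depend on $\beta$.

For fixed $\beta$, the variables $X_a$ and $X_x$ are functions of disjoint sets
of seeds and are never both $1$. So, one of them is identically $0$. Choose
$\beta$ such that $X_a$ is not identically $0$. Then, $E=\{X_a=0\}$, so $E$ is
determined by the seeds that $a$ sees and $x$ does not. In the same way, $E$ is
determined by the seeds that $x$ sees and $a$ does not. Then, $\Pr(E)$ is $0$
or $1$, whereas it should be $1/3$.

\item[Case 2] The edges are $a \rightarrow b \rightarrow x \rightarrow y$, and
the sets $\{a,x,y\}$, $\{a,b,y\}$ and $\{a,b,x\}$ are not faces. Let
$(X_a,X_b,X_x,X_y)$ be uniform on the three points
\[
p=(0,0,0,0), \qquad p'=(1,0,1,1), \qquad p''=(0,1,1,0).
\]
Let $\xi$ denote the seeds that both $a$ and $x$ see, and $\zeta$ those that
both $a$ and $y$ see. Then, $b$ sees none of these seeds, $y$ sees none in
$\xi$, and $x$ sees none in $\zeta$.

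A change of seeds that $y$ does not see cannot turn $p'$ into $p''$, because
$X_x$ is the same in both points and $X_y$ is not. Likewise, a change of seeds
that $x$ does not see cannot turn $p'$ into $p$. So, a change of seeds that
neither $x$ nor $y$ sees preserves the event $X_a=1$. Hence,
$X_a=f(\xi,\zeta)$ for some function $f$.

Choose values with $f(\xi_1,\zeta_1)=1$ and $f(\xi_0,\zeta_0)=0$. If
$f(\xi_0,\zeta_1)=0$, then the outcome at $(\xi_0,\zeta_1)$ is $p$, whatever
the other seeds are. If $f(\xi_0,\zeta_1)=1$, then the outcome at
$(\xi_0,\zeta_0)$ is $p''$, whatever the other seeds are. Since $b$ sees only
those other seeds, $X_b$ is constant on the event $X_a=0$ in both situations.
This contradicts that $p$ and $p''$ both occur.

\item[Case 3] The edges are $a \rightarrow b \rightarrow x \rightarrow y$ and
$b \rightarrow y$, and the sets $\{a,b\}$ and $\{a,x,y\}$ are not faces. Let
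$X_a$ be uniform on $\{1,2,3\}$. Let $X_b \in \{0,1\}$ be independent of $X_a$,
with $\Pr(X_b=0)=3/5$. Let $X_x=X_aX_b$ and $X_y=X_a$.

Let $\zeta$ denote the seeds that both $a$ and $y$ see, $\xi$ the other seeds
that $a$ sees, and $\eta$ the seeds that $a$ does not see. Then,
$X_b=g(X_a,\eta)$ for some function $g$, and $\Pr(g(i,\eta)=0)=3/5$ for each
$i$. So, for any $i \neq i'$, some value of $\eta$ has
$g(i,\eta)=g(i',\eta)=0$. When $X_b=0$, also $X_x=0$, and $X_y$ is determined
by $\zeta$ and $\eta$. As $X_y=X_a$, no value of $\zeta$ is compatible with
both $X_a=i$ and $X_a=i'$. Therefore, $X_a$ is a function of $\zeta$.

The node $x$ sees no seed in $\zeta$. So, there is a function $h$ such that
$X_x=h(\xi,\eta)$ whenever $X_b=1$. Since $h(\xi,\eta)$ is independent of
$X_a$, we reach the contradiction
\[
2/5 = \Pr(X_b=1) \leq \Pr(h(\xi,\eta)=X_a) \leq 1/3. \qedhere
\]

\end{description}
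\end{proof}

We can now construct the ordering. At each step, we isolate a block $K$ of
nodes that can come next in an equivalent DAG, together with the set $Z$ of
later nodes that are confounded with it. The maximality of $K$ provides the
selector that Lemma \ref{lem:selector} requires.

\begin{lem}\label{lem:existence}
Let $G$ be equivalent to a DAG $D$. If $G$ has no knot whose tails are joined
by a reversible edge of $D$, then $G$ has an admissible ordering.
\end{lem}

\begin{proof}
We build the ordering from left to right. Let $T$ denote the sequence of nodes
placed so far, each of them eligible when it was placed, and let
$R=V \setminus T$. We maintain a DAG $H \equiv G$ such that
\begin{itemize}
\item[(I1)] $T$ is an initial segment of a topological ordering of $H$, and
\item[(I2)] every edge of $G$ between two nodes of $R$ is in $H$.
\end{itemize}
Lemma \ref{lem:aligned} provides $H$ when $T$ is empty. Note that every edge
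$t \rightarrow v$ of $H$ satisfies $t \sto v$ in $G$. This follows from (A1) if
$t \in T$, and from (I2) otherwise. Assuming that $R \neq \emptyset$, we place
one more node in four steps.

\begin{description}

\item[Step 1] We construct $K$ and $Z$. Let $u$ be a source of $H[R]$, and let
$P \subseteq T$ be the set of its parents in $H$. Let $K \subseteq R$ be a
maximal set with the following properties: $K$ is a clique that contains $u$,
any two nodes of $K$ are joined by a chain of relations $\leftrightarrow$
within $K$, and the parents in $H$ of each node of $K$ that lie outside $K$ are
exactly the nodes of $P$. The set $\{u\}$ has these properties. Let $Z$ be the
set of nodes $v \in R \setminus K$ such that $v \leftrightarrow w$ for some
$w \in K$. Let $Q=K \cup Z$.

No node of $R \setminus K$ is a parent of a node of $K$ in $H$ or, by (I2), in
$G$. Let $v \in Z$ and $t \in (P \cup Q) \setminus \{v\}$. Either
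$t \leftrightarrow v$, or $t$ and $v$ are joined as in Lemma
\ref{lem:basic}(iii) with all the $w_i$ in $K$. No node of $K$ is a child of
$v$ in $H$, so $t$ and $v$ are adjacent. Therefore, $Q$ is a clique, every node
of $P$ is adjacent to all of $Q$, and every node of $Z$ is a child in $H$ of
all the nodes of $P \cup K$.

Note also that we can redirect the edges of $H$ within $K$ according to any
ordering of $K$. This creates no cycle, because the other edges into $K$ come
from $T$. It neither creates nor destroys a v-structure, because each node of
$K$ is adjacent to all the other nodes of $P \cup K$. In particular, any two
nodes of $K$ are joined by a reversible edge of $D$.

\item[Step 2] We prove the following claim: if $N \subseteq Q$ intersects $K$,
and no node of $N \cap K$ has a child in $N$ in $G$, then $N$ is a face. If
$N \subseteq K$, this is the first part of Lemma \ref{lem:selector}. So, assume
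that $N \cap Z \neq \emptyset$.

Let $v_1$ be the first node of $Z$ in a topological ordering of $H$. By the
maximality of $K$, it has a parent $m \notin P \cup K$ in $H$. By the choice of
$v_1$, also $m \notin Z$. For any other $v \in Z$, we have
\[
m \sto v_1 \leftrightarrow w_1 \leftrightarrow \cdots \leftrightarrow w_k
\leftrightarrow v
\]
for some distinct nodes $w_1,\ldots,w_k \in K$. The interior nodes are all
parents of $v$ in $H$. So, $m$ and $v$ are adjacent by Lemma
\ref{lem:basic}(iii), and $m \rightarrow v$ is in $H$ by acyclicity. Thus, $m$
is a parent of all of $Z$ in $H$.

Next, we show that there is no $w \in K$ with $m \sto w$ in $G$, and that $G$
has no edge from $Z$ to $m$. Assume first that $m \in R$. Then, $m$ is not a
parent of $w$ by Step 1, and $m \leftrightarrow w$ fails because $m \notin Z$.
An edge from $Z$ to $m$ is excluded by (I2). Assume now that $m \in T$. Then,
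$m$ is adjacent to no node of $K$, by (I1) and because $m \notin P$. In
particular, $m \rightarrow v \leftarrow u$ is a v-structure of $H$ for every
$v \in Z$. So, $v$ is not a parent of $m$ in $G$ by Lemma \ref{lem:basic}(iv).

The claim now follows from Lemma \ref{lem:selector}, applied to $N \cap K$,
$N \cap Z$ and $m$.

\item[Step 3] We show that $K$ contains a leader of $Q$. In this step, parents
and children refer to $G$. Among the sources of $G[K]$, let $a$ be one with the
largest number of children in $Q$. If no node of $N_Q(a) \cap K$ has a child in
$N_Q(a)$, then $a$ is a leader of $Q$ by Step 2.

Otherwise, let $x$ be the first such node in a topological ordering of $G$, and
let $y \in N_Q(a)$ be a child of $x$. The nodes $a$, $x$ and $y$ are distinct,
and $a$ is not a child of $x$. We claim that $a$ has a child $b \in Q$ that is
not a child of $x$. If $x$ is a source of $G[K]$, this follows from the choice
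of $a$, since $y$ is a child of $x$ but not of $a$. If $x$ has a parent
$b \in K$, then $b \notin N_Q(a)$ by the choice of $x$. So, $b$ is a child of
$a$, and it is not a child of $x$ by acyclicity. In both cases,
$b \notin \{a,x,y\}$.

The set $S=\{a,b,x,y\}$ is a clique, so it has a leader by Lemmas
\ref{lem:basic}(ii) and \ref{lem:four}. Both $N_S(a)$ and $N_S(y)$ include
$\{x,y\}$, and both $N_S(x)$ and $N_S(b)$ include $\{a,b\}$. Hence,
$x \rightarrow y$ or $a \rightarrow b$ is a bow. Any fifth node of $Q$ would
complete a knot with tails $a,x \in K$, and these are joined by a reversible
edge by Step 1. Therefore, $Q=S$, and $Q$ has a leader $v$.

If $v \in K$, we are done. Otherwise, $v \in \{b,y\}$ and $v$ has no child in
$K$, so $K \cup \{v\}$ is a face. If $v=y$, this face includes
$N_Q(a)=\{a,x,y\}$. If $v=b$, it includes $N_Q(x)=\{a,b,x\}$. So, $a$ or $x$ is
a leader of $Q$.

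\item[Step 4] Let $u^* \in K$ be a leader of $Q$. A node of $R \setminus Q$
that is adjacent to $u^*$ is a child of $u^*$ in $G$, because it is not a
parent of $u^*$ and it is not in $Z$. Hence, $F(u^*,R)=N_Q(u^*)$, and (A1)
holds. The nodes of $T$ that are adjacent to $u^*$ are those of $P$, so (A2)
holds by Step 1. Append $u^*$ to $T$. Redirect the edges of $H$ within $K$ so
that $u^*$ comes first and the other nodes keep their relative order. The new
DAG is equivalent to $G$ by Step 1, and it satisfies (I1) and (I2). \qedhere

\end{description}
\end{proof}

The main result follows by combining the lemmas.

\begin{thm}\label{thm:main}
Let $G$ be a graph with any number of observed and latent nodes. Assume that
$G$ has no knot, or that $G$ has the same separations among observed nodes as a
DAG in which no reversible edge joins the tails of a knot of $G$. Then, the
following statements are equivalent.
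\begin{itemize}
\item[(i)] $G$ is algebraic.
\item[(ii)] Method G2D($G$) returns a DAG.
\item[(iii)] $G$ satisfies the HLP criterion.
\end{itemize}
Moreover, Method G2D runs in time polynomial in the size of $G$.
\end{thm}

\begin{proof}
If (i) holds, then $G$ is equivalent to a DAG $D$. Any DAG with the same
separations as $G$ is equivalent to $D$, and so its reversible edges join the
same pairs of nodes. Under either assumption, Lemma \ref{lem:existence}
therefore gives an admissible ordering, and (ii) follows from Lemma
\ref{lem:greedy}. The same lemma shows that (ii) implies (iii). That (iii)
implies (i) was recalled in Section \ref{sec:preliminaries}.

The method performs at most $|V|^2$ eligibility tests and $|V|$ separation
tests. An eligibility test inspects the children of each latent node and the
adjacencies of $G$. A separation test is a reachability computation.
\end{proof}

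\begin{cor}\label{cor:classes}
The HLP conjecture holds for $G$, and Method G2D decides whether $M(G)$ has
non-trivial inequality constraints, in each of the following cases.
\begin{itemize}
\item[(a)] $G$ has no bow. This includes the ancestral graphs, in which no node
shares a latent parent with one of its proper descendants.
\item[(b)] $G$ has no clique of five nodes. This includes the graphs whose
adjacencies form a planar graph or a graph of treewidth at most three.
\item[(c)] $G$ has the same separations among observed nodes as a DAG in which
no reversible edge lies in a clique of five nodes. This includes every DAG with
at most three parents per node, and every DAG that is alone in its equivalence
class.
\item[(d)] The sets of children of the observed nodes are totally ordered by
inclusion.
\end{itemize}
\end{cor}

\begin{proof}
A knot contains a bow, it is a clique of five nodes, and each of its tails has
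a child that the other lacks. So, Theorem \ref{thm:main} applies in each case.
\end{proof}

Case (b) covers, in particular, the three graphs that \citet{Khanna2024} left
undecided. On the other hand, the inequality constraints that the theorem
detects need not show up in any subgraph of bounded size. For $r \geq 2$, take
the complete DAG on $m, v_1, \ldots, v_r$, in this order. Add a node $a$ and,
for each $j$, a latent parent of $a$ and of all the $v_i$ with $i \neq j$. This
graph falls under case (d). Any equivalent DAG would contain
$a \rightarrow v_i \leftarrow m$ for all $i$, by Lemma \ref{lem:basic}(iii).
Since $\{a,v_1,\ldots,v_r\}$ is not a face, Lemma \ref{lem:selector} shows that
the graph is not algebraic. Yet deleting any observed node makes it algebraic.
If $m$ is deleted, then Method G2D succeeds with the ordering
$v_1,\ldots,v_r,a$. If another node is deleted, then it succeeds with what
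remains of $a,m,v_1,\ldots,v_r$.

Knots enter the proof only in Step 3 of Lemma \ref{lem:existence}. For a graph
outside the scope of Theorem \ref{thm:main}, a DAG returned by Method G2D is
still equivalent to the graph. We do not claim that a failure of the method
implies an inequality constraint for such a graph.

\end{document}
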